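# Certified Robustness of Smoothed Community Detection: A Square-Root Law for Exact Modularity Maximization and a Constant Barrier for Fixed-Order Louvain

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies that a set of victim nodes stays in one community, or stays split, when an attacker flips a bounded number of edges. The certificate of Jia, Wang, Cao and Gong is tight for an arbitrary community detection method, and it does not grow with the graph. They proposed using knowledge of the method to improve it. We study how much this knowledge gives when all node pairs of an $n$-node graph receive noise, and the noise rate, confidence and number of victims are fixed.

For exact modularity maximization we certify $\Omega(\sqrt{s/\log n})$ flips, provided that the victims' detected communities, and at least two communities overall, have $s$ or more nodes. This is tight up to a factor $O(\sqrt{\log n})$ for $n^{3/4}\log n\le s\le n/3$. Without any condition on community sizes, we certify $n^{3/32-o(1)}$ flips. If the maximization is over at most two communities, we certify $n^{3/8-o(1)}$ flips, and this exponent is optimal. In contrast, for Louvain's method with a fixed node order, we construct graphs on which constantly many flips make the smoothed method merge two communities of about $n/3$ nodes each.

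**Keywords:** Community Detection; Certified Robustness; Modularity

## 1 Introduction

Community detection divides a graph into densely connected groups. Its output can be fragile: an attacker who adds or removes a few edges may split nodes that belong together, or merge nodes that do not.

Jia et al. [1] gave a provable defense. They flip every node pair independently, run a community detection method, and take a majority vote on whether the victims share a community. From the probability of the winning answer they derive a *certified perturbation size*, and they prove it tight by building a method that attains it.

However, that method is artificial, and the certificate is the same constant for every graph size. Jia et al. leave open whether information about the method yields more. In this work, we answer the question for Louvain's method [8], which they use, and for exact maximization of modularity [7], the objective that Louvain's method pursues. The two answers differ sharply.

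For exact maximization, we show that noise creates a margin. The best partition that keeps the victims together and the best one that does not are unlikely to have similar scores. The main difficulty is that the clean graph and the victims are arbitrary, so the optimum might adapt to the noise at a victim. We exclude this by exchanging edges between the victim and other members of its community.

For Louvain's method, we show that the first constantly many steps can decide the final partition, even under noise. An attacker only needs to control those steps.

With noise rate, confidence and number of victims fixed, our contributions are as follows:

- We certify $\Omega(\sqrt{s/\log n})$ flips for a class of exact maximizers, under the size condition above. For modularity we give examples that fail after $O(\sqrt s)$ flips, for $n^{3/4}\log n\le s\le n/3$.
- For exact modularity maximization, we show that every confident answer on every large graph withstands polynomially many flips. With at most two communities, the optimal exponent is $3/8$.
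- For Louvain's method with a fixed node order, we show that high confidence and communities of linear size certify only constantly many flips.

## 2 Background

### 2.1 Community Detection

We identify a graph $G$ on a node set $V$, $|V|=n$, with its adjacency matrix. Let $d_a$ be the degrees, $m$ the number of edges, and $\operatorname{vol}C=\sum_{a\in C}d_a$. For a partition $\Pi$ of $V$, let $e_G(\Pi)$ count the edges inside its communities.

**Maximizers:** Consider a score
$$S_G(\Pi)=e_G(\Pi)-\Phi\big(\Pi,(\operatorname{vol}C)_{C\in\Pi}\big),$$
where $\Phi$ is any function such that one flip changes each score by at most $\kappa\ge1$. A *maximizer* $\mathcal A$ has a fixed, ordered family $\mathcal F$ of partitions and returns the first one of highest score. Minimum bisection and correlation clustering are examples with $\kappa=1$.

Modularity, multiplied by $m$, has $\Phi=\sum_C(\operatorname{vol}C)^2/(2\sum_C\operatorname{vol}C)$, with $\Phi=0$ if $m=0$. The partial derivatives of $\Phi$ lie in $[-1/2,1]$, so $\kappa=2$ works. We call the maximization *unrestricted* if $\mathcal F$ contains all partitions, and *two-way* if it contains those with at most two communities.

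Put $B_{ab}=G_{ab}-d_ad_b/2m$ and $B(X,Y)=\sum_{a\in X,b\in Y}B_{ab}$. For modularity, $2S_G(\Pi)=\sum_C B(C,C)$. The entries of $B$ are at most 1, and its rows sum to zero.

**Louvain's method:** The method starts from singletons and visits the nodes in the order $1,\dots,n$. A community $C$ *offers* $B(a,C\setminus\{a\})$ to the visited node $a$. The node takes the best offer if it beats that of its own community. The offers sum to $d_a^2/2m$, so the best one comes from a neighboring community unless $a$ is isolated. Sweeps repeat until no node moves. The communities are then contracted and the procedure is repeated. The output is the last level.

### 2.2 Attacks to Community Detection

The attacker replaces a graph $x$ by $x\oplus\delta$, flipping $\|\delta\|_0$ pairs. For a victim set $\Gamma$ with $|\Gamma|\ge2$, let $f(G)=1$ if the method places $\Gamma$ inside one community, and $f(G)=0$ otherwise. We call this bit the *answer* of the partition. A splitting attack turns 1 into 0, and a merging attack does the reverse.

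### 2.3 Randomized Smoothing

Fix $\beta\in(1/2,1)$, and put $\theta=1-\beta$ and $\rho=2\beta-1$. The noisy graph $Z=x\oplus\epsilon$ flips each pair independently with probability $\theta$. The smoothed function is $g(x)=1$ if $\Pr(f(Z)=1)>1/2$, and $g(x)=0$ otherwise.

Given confidence $\Pr(f(Z)=y)\ge p$, the certificate of [1] is below $2\rho^{-2}\ln\frac1{1-p}$. Indeed, it must hold for a function that errs exactly when at least half of $l$ given pairs differ from $x$. That function errs with probability at most $e^{-l\rho^2/2}$, and flipping those $l$ pairs defeats it.

Constants $c,K$ and those in $O(\cdot)$ depend only on $\beta$, unless further parameters are declared fixed.

## 3 Certified Robustness

### 3.1 Deriving Certified Perturbation Size

A partition is *$s$-coarse* if every victim lies in a community of at least $s$ nodes, and at least two communities have at least $s$ nodes. The *margin* $M(G)$ is the score of $\mathcal A(G)$ minus the best score in $\mathcal F$ with the opposite answer. It is infinite if no such partition exists.

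**Theorem 1 (Margin).** *For every maximizer, graph $x$, victim set $\Gamma$, $s\ge1$ and $r\ge0$,*
$$\Pr\big(\mathcal A(Z)\text{ is }s\text{-coarse and }M(Z)\le r\big)\le K|\Gamma|(r+1)\sqrt{\frac{\log n}{s}}.$$

**Theorem 2 (Certified Perturbation Size).** *Suppose a maximizer satisfies $\Pr(f(Z)=y\text{ and }\mathcal A(Z)\text{ is }s\text{-coarse})\ge p>1/2$. Then $g(x\oplus\delta)=y$ whenever*
$$\|\delta\|_0\le L=\left\lfloor\frac{p-1/2}{4K\kappa|\Gamma|}\sqrt{\frac{s}{\log n}}\right\rfloor .$$

*Proofs.* See Appendix B.

For modularity, the noise itself forces the communities to be large.

**Theorem 3 (Certificate for Every Graph).** *Fix $\beta$, $p>1/2$ and $|\Gamma|$. There is $c>0$ such that the following holds for all large $n$ and every $x$ with $\Pr(f(Z)=y)\ge p$. We have $g(x\oplus\delta)=y$ whenever*

1. *$\|\delta\|_0\le c\,n^{3/8}/(\log n)^{1/2}$, for two-way modularity maximization;*
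2. *$\|\delta\|_0\le c\,n^{3/32}/(\log n)^{5/8}$, for unrestricted modularity maximization.*

*Proof.* See Appendix C.

### 3.2 Limits of Improvement

**Theorem 4 (Tightness for Modularity).** *Fix $\beta$ and $p\in(1/2,1)$. For all large $n$ and every integer $s$ with $n^{3/4}\log n\le s\le n/3$, there are a victim pair and graphs $x_0,x_1$ that differ in $O(\sqrt s)$ pairs and have the following property. For each $y\in\{0,1\}$, with probability at least $p$, both unrestricted and two-way modularity maximization return on $x_y\oplus\epsilon$ an $s$-coarse partition with answer $y$.*

*Proof.* See Appendix D.

**Theorem 5 (Constant Barrier for Louvain's Method).** *Fix $\beta$ and $p\in(1/2,1)$. There is a constant $l$ such that, for all large $n$, there are graphs $x,x'$ differing in at most $l$ pairs, and disjoint sets $V_1,V_2,V_3$ of at least $n/3-l$ nodes each, on which Louvain's method with fixed node order behaves as follows.*

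1. *On $x\oplus\epsilon$, with probability at least $p$, it places $V_1,V_2,V_3$ inside three different communities.*
2. *On $x'\oplus\epsilon$, with probability at least $p$, it places $V_1\cup V_2$ inside one community and $V_3$ inside another.*

*Proof.* See Appendix E.

The theorems have the following consequences:

- Theorem 2 needs only the sampled partitions. With $y$ and $s$ chosen in advance, the Clopper–Pearson procedure of [1] supplies $p$.
- By Theorem 3, exact modularity maximization never attains the bound of [1] at fixed confidence on large graphs.
- Theorem 4 with $s=\lceil n^{3/4}\log n\rceil$ shows that the exponent $3/8$ is optimal.
- Theorems 4 and 5 give both splitting and merging attacks, since the two graphs can exchange roles.

## 4 Related Work

**Certificates from randomized smoothing:** Cohen et al. [2] proved the tight certificate for Gaussian noise. Lee et al. [3] and Jia et al. [1] treated discrete noise, Bojchevski et al. [4] adapted it to sparse data, and Kumar and Goldstein [6] treated structured outputs. These guarantees hold for arbitrary base functions. Stronger certificates that use the base function exist for decision trees [3] and message-passing networks [5]. We know of none for community detection objectives.

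**Stability of optimal partitions:** The optimal value of modularity is stable under edge changes, while the optimal partition need not be [14]. Isolation lemmas [9, 10] separate an optimum from its competitors, but only on the scale of the noise in one coordinate.

The closest work to Theorem 1 concerns rigidity of maximum cuts in Erdős–Rényi graphs, due to Brightwell et al. [11], DeMarco and Kahn [12], and Hoshen et al. [13]. The idea of balancing modifications that protect the optimum against those that endanger it appears in that line of work. There all nodes are interchangeable. We handle an arbitrary clean graph, prescribed victims and a degree-dependent objective. The main additional tool is Lemma 3.

**Analyses of Louvain's method:** Cohen-Addad et al. [15] prove recovery guarantees for local moves in a two-block model. Traag et al. [16] show that the method can return badly connected communities, and Bhamidi et al. [17] prove an overlap gap property for modularity in block models. Bad local optima are thus well known. Theorem 5 shows that constantly many flips can steer the method into one, from singletons and through constant-rate noise. Its growth lemma is in the spirit of monopoly results for reinforced urns [18].

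## 5 Discussion and Limitations

Our results are asymptotic. We have not optimized the constants or run experiments, and we claim no numerical gain on the datasets of [1]. Exact modularity maximization is NP-hard [19]. Our certificates need noise on all pairs, and they concern stability rather than agreement with ground truth.

Theorem 5 limits certificates based on confidence and community sizes. It does not exclude certificates that inspect the graph further, and it does not cover a fresh random node order for each sample. Its constant may be much larger than the certificate of [1].

For unrestricted modularity we do not determine the worst-case exponent. Theorems 3 and 4 place it between $3/32$ and $3/8$.

## 6 Conclusion

At fixed noise and confidence, knowing that the base method maximizes modularity exactly raises the certified perturbation size from a constant to a power of the graph size. Knowing that it is fixed-order Louvain leaves the worst case constant. An interesting next question is whether an efficient modularity heuristic can obtain the guarantee of the exact optimum.

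## A Three Lemmas on the Noise

Write $P(G)=\Pr(Z=G)$. For $a\ne b$ and $i\in\{0,1\}$, define
$$I^i_{ab}=\frac{\mathbb 1(Z_{ab}=i)}{\Pr(Z_{ab}=i)},\qquad I^i_{aa}=0.$$
These variables lie in $[0,1/\theta]$ and have mean 1 off the diagonal. For nonempty sets $X,Y$, put $\eta(X,Y)=\sqrt{\log n/\min(|X|,|Y|)}$.

**Lemma 1.** *With probability $1-O(1/n)$, for all nonempty $X,Y\subseteq V$, both $i$, and all $\varphi,\psi:V\to[-1,1]$,*
$$\operatorname*{avg}_{a\in X,\,b\in Y}\varphi(a)\psi(b)(I^i_{ab}-1)=O(\eta(X,Y)).$$

*Proof.* First take $\varphi=\psi=1$, and let $k=\max(|X|,|Y|)$. The diagonal contributes at most $\min(|X|,|Y|)$ to the sum. By Hoeffding's inequality, the sum is $O(\sqrt{|X||Y|k\log n})$ except with probability $n^{-5k}$. Take a union bound over the at most $(n+1)^{2k}$ pairs of sets for each $k$.

This bound on the sum increases with $|X|$ and $|Y|$, and a bilinear form in $[0,1]$-valued weights is extremal at indicators of subsets. Splitting $\varphi,\psi$ into positive and negative parts finishes the proof. ∎

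**Lemma 2.** *On the event of Lemma 1, for all nonempty $X,D$, all $i,j$, and all $\varphi,\psi:V\to[0,1/\theta]$,*
$$\operatorname*{avg}_{z\in X;\ a,b\in D}\varphi(z)I^i_{zb}I^j_{ba}\psi(a)=\operatorname*{avg}_X\varphi\cdot\operatorname*{avg}_D\psi+O(\eta(X,D)).$$

*Proof.* Use Lemma 1 to replace $I^i_{zb}$ by 1, giving $b$ the bounded weight $\operatorname{avg}_aI^j_{ba}\psi(a)$. Use it again to replace $I^j_{ba}$ by 1. ∎

The next lemma controls the noise at a single node, although the optimum depends on that noise. Assume that both answers occur in $\mathcal F$. Let $\Pi=\mathcal A(Z)$, and let $\Pi'$ be the first best partition with the opposite answer. Write $\Pi\wedge\Pi'$ for their common refinement.

**Lemma 3.** *With probability $1-O(1/n)$, for each $\mathcal P\in\{\Pi,\Pi\wedge\Pi'\}$, all parts $E,F$ of $\mathcal P$ (possibly equal), every $u\in E$ and both $i$,*
$$\operatorname*{avg}_{z\in F}I^i_{uz}=1+O(\eta(E,F)).$$

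*Proof.* Fix distinct nodes $u,w$. Condition on the sums $Z_{uz}+Z_{wz}$ for $z\ne u,w$, and on all pairs that do not appear in these sums. This determines the internal edge count and the volumes of every partition that keeps $u,w$ together. It therefore determines the first best such partition with each answer, where one exists, and the common refinement of these two. Call these at most three partitions the *candidates* of $(u,w)$. If $u,w$ share a part of $\mathcal P$, then $\mathcal P$ is a candidate.

Under the conditioning, the variables
$$Y_z=I^1_{uz}I^0_{wz}-I^0_{uz}I^1_{wz}$$
are independent and bounded. They also have mean zero. Indeed, $Y_z=0$ unless the sum at $z$ is 1, and then each of the two possible outcomes is weighted by the inverse of its probability, with opposite signs.

Let $q_z=\Pr(Z_{uz}=1)$. Put $\alpha_z=1-q_z$ if $i=1$, and $\alpha_z=-q_z$ if $i=0$. For $z\ne u$,
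$$\alpha_z(I^1_{uz}-I^0_{uz})=I^i_{uz}-1.\tag{1}$$
By Hoeffding's inequality and a union bound over $O(n^3)$ choices, with probability $1-O(1/n)$,
$$\operatorname*{avg}_{z\in F}\alpha_zY_z=O\big(\sqrt{\log n/|F|}\big)$$
for all $u,w,i$ and all parts $F$ of the candidates of $(u,w)$.

The lemma is trivial if $|E|=1$. Otherwise, average the last display over $w\in E\setminus\{u\}$. By Lemma 1, replacing $I^0_{wz}$ and $I^1_{wz}$ by 1 costs $O(\eta(E,F))$. Now apply (1). ∎

## B Proofs of Theorems 1 and 2

**Reduction to a pair:** Fix one victim. Two partitions with different answers disagree on whether it shares a community with some other victim. By a union bound, it suffices to prove Theorem 1 for $\Gamma=\{u,v\}$. Put $\eta=\sqrt{\log n/s}$ and $t=\lceil8(r+1)\rceil$. We may assume that $s\le n$, that both answers occur in $\mathcal F$, and that $\eta t$ is below a small constant.

Call a graph *regular* if it satisfies the conclusions of Lemmas 1 and 3. Let $\mathcal G$ be the set of regular graphs whose optimum $\Pi$ is $s$-coarse. Let $C$ be the community of $u$ in $\Pi$. Let $D$ be the community of $v$ if $v\notin C$, and otherwise the first other community of size at least $s$. Let $C'$ be the community of $u$ in $\Pi'$. Call $u$ *exposed* if

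- (E1) $C'$ contains at most half of $C$, or
- (E2) $C'$ contains more than half of both $C$ and $D$.

Define the same notion for $v$ by exchanging roles. If $\Pi$ joins $u,v$, then $\Pi'$ separates them, so one of them satisfies (E1). If $\Pi$ separates them and neither satisfies (E1), then (E2) holds. It thus suffices to show that
$$\mathcal E=\{G\in\mathcal G: M(G)\le r,\ u\text{ is exposed}\}$$
has probability $O(\eta t)$.

**Moves:** For $z\in C$ and $a,b\in D$, a *down-move* deletes $uz,ba$ and adds $zb,au$. An *up-move* does the reverse. Give them the weights
$$w^-=\frac{I^1_{uz}I^0_{zb}I^1_{ba}I^0_{au}}{|C||D|^2},\qquad w^+=\frac{I^0_{uz}I^1_{zb}I^0_{ba}I^1_{au}}{|C||D|^2},$$
which vanish when the move is impossible. We use three facts.

First, if a down-move takes $G$ to $G'$, then $P(G)w^-(G)=P(G')w^+(G')$.

Second, moves preserve degrees. A down-move lowers the lead of $\Pi$ over any other partition by the number of the four pairs on which the two disagree. An up-move raises it by the same number. So up-moves preserve the output of $\mathcal A$, including its tie-breaking.

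Third, by Lemmas 2 and 3, the total weight of each kind of move at any $G\in\mathcal G$ lies in $[1-K_1\eta,1+K_1\eta]$ for a constant $K_1$.

**A chain that rarely dies:** Start from the measure $\mu_0=P|_{\mathcal G}$. At each step, select each down-move with probability $w^-/(1+K_1\eta)$. The chain dies if no move is selected, if it leaves $\mathcal G$, or if the output of $\mathcal A$ changes. Let $\mu_j$ be the surviving measure after $j$ steps. The first and third facts give $\mu_j\le P$ pointwise, by induction. Hence every step loses at most the mass lost in the first step.

To compute the mass of $\mu_1$, count up-moves from $\mathcal G$. By the second fact, each one reverses a surviving step unless it ends at an irregular graph. Those ending at irregular graphs carry mass at most $\theta^{-4}\Pr(Z\text{ is irregular})=O(1/n)$. So $\mu_1$ has mass at least
$$P(\mathcal G)\frac{1-K_1\eta}{1+K_1\eta}-O(1/n).$$
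The mass lost in $t$ steps is therefore $O(\eta t)$.

**The chain often dies from $\mathcal E$:** Start at $G\in\mathcal E$, and keep its competitor $\Pi'$ fixed. Call a move *useful* if $z\notin C'$ in case (E1), or if $a\in C'$ in case (E2). A useful move lowers the lead of $\Pi$ over $\Pi'$ by at least 1.

In case (E1), apply Lemma 3 with $E=F=C$ and with $E=F=C\cap C'$, and subtract. This gives
$$\operatorname*{avg}_{z\in C}I^1_{uz}\mathbb 1(z\notin C')\ge\tfrac12-O(\eta).$$
In case (E2), apply it with $E=C\cap C'$ and $F=D\cap C'$ to get
$$\operatorname*{avg}_{a\in D}I^0_{au}\mathbb 1(a\in C')\ge\tfrac12-O(\eta).$$
During $t$ steps these averages change by $O(t/s)=O(\eta t)$. Every surviving state is regular, so by Lemmas 2 and 3 each step selects a useful move with conditional probability at least $1/4$.

The chain dies by its $(\lfloor r\rfloor+1)$-th useful move. The expected number of steps attempted among the first $t$ is thus at most $4(r+1)$, and the chain survives all $t$ with probability at most $1/2$. Therefore $P(\mathcal E)/2=O(\eta t)$, which proves Theorem 1. ∎

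**Proof of Theorem 2:** The case $L=0$ is immediate, so let $L\ge1$. The graph $Z\oplus\delta$ is the noisy version of $x\oplus\delta$. If $M(Z)>2\kappa L$, then $f(Z\oplus\delta)=f(Z)$. Since $2\kappa L+1\le3\kappa L$, Theorem 1 gives
$$\Pr(f(Z\oplus\delta)=y)\ge p-\tfrac34(p-\tfrac12)>\tfrac12.\qquad∎$$

## C Proof of Theorem 3

All $o(1)$ terms here are uniform in $x$.

**Lemma 4.** *There is $c_0>0$ such that, with probability $1-o(1)$, all degrees are within $O(\sqrt{n\log n})$ of their means, and every $T\subseteq V$ with $|T|\ge\theta n/8$ has a vector $\sigma\in\{\pm1\}^T$ with $\sigma^\top B\sigma\ge c_0n^{3/2}$.*

*Proof.* The degree bound is Hoeffding's inequality, and it gives $2m\ge\theta n^2/2$. Let $\bar d=\mathbb Ed$ and $H=4\bar d\bar d^\top/(\theta n^2)$. Since $(\sigma\cdot d)^2\le2(\sigma\cdot\bar d)^2+O(n^3\log n)$,
$$\sigma^\top B\sigma\ge\sigma^\top(Z-H)\sigma-O(n\log n).$$
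Order $T$, and let $\sigma_i$ be the sign of $X_i=\sum_{j<i}\sigma_j(Z_{ij}-H_{ij})$. Then $\sigma^\top(Z-H)\sigma=2\sum_i|X_i|-O(n)$.

For $i>|T|/2$ and fixed $\zeta>0$, the Berry–Esseen theorem shows that $|X_i|\le\zeta\sqrt n$ has conditional probability $O(\zeta)$ when $n$ is large. This happens for half of these indices with probability at most $2^nO(\zeta)^{\theta n/32}$. For small $\zeta$, a union bound over the $2^n$ sets completes the proof. ∎

Let $\mathcal R$ be the event that the conclusions of Lemmas 1 and 4 hold. Splitting $T$ by $\sigma$ into $T_1,T_2$ gives
$$B(T_1,T_1)+B(T_2,T_2)=\tfrac12\big(B(T,T)+\sigma^\top B\sigma\big).\tag{2}$$
Taking $T=V$ shows that on $\mathcal R$ both maximizations reach $2S\ge c_0n^{3/2}/2$.

**Two-way maximization:** Either side $X$ of a bipartition satisfies $2S=2B(X,X)\le2|X|^2$. So on $\mathcal R$ the optimum has two sides of size $\Omega(n^{3/4})$. Theorem 2 gives part 1.

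**Sizes in the unrestricted optimum:** List the communities as $D_1,D_2,\dots$ with sizes $n_1\ge n_2\ge\cdots$, breaking ties by a fixed rule. Put $c_1=c_0/8$. We claim that on $\mathcal R$, for a small constant $c_2$, some $k\ge2$ satisfies
$$n_k\ge c_1\sqrt n,\qquad \sum_{j>k}n_j<\theta n/4,\qquad k\sqrt{n_k}\ge c_2n^{3/8}.\tag{3}$$

Optimality gives $B(D_i,D_j)\le0$ for $i\ne j$. Call a community *small* if it has fewer than $c_1\sqrt n$ nodes, and *large* otherwise. The union $T$ of the small communities has $B(T,T)=-B(T,V\setminus T)\ge0$, and they contribute at most $c_1n^{3/2}$ to $2S$. By (2), optimality forces $|T|<\theta n/8$.

Also, $B(D_1,D_1)=B(V\setminus D_1,V\setminus D_1)\le\sum_{j\ge2}n_j^2$. Hence $2S\le2\sum_{j\ge2}n_j^2$, and the large communities with $j\ge2$ have $\sum n_j^2\ge c_0n^{3/2}/8$.

Let $k_0\ge2$ be the least index satisfying the middle condition of (3). Suppose that every large community with $k\ge k_0$ has $n_k<c_2^2n^{3/4}/k^2$. If $k_0=2$, this contradicts the previous paragraph. If $k_0>2$, these communities must cover at least $\theta n/8$ nodes, again a contradiction. This proves (3).

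It remains to keep the victims out of tiny communities.

**Lemma 5.** *For every node $u$ and $1\le s\le n^{3/16}$, the unrestricted optimum puts $u$ in a community of at most $s$ nodes with probability $O(s^2\sqrt{\log n}/n^{3/8})+o(1)$.*

*Proof.* Let $\mathcal S$ be the family of partitions in which the community $C$ of $u$ has at most $s$ nodes. Let $\mathcal A_s$ be the maximizer over $\mathcal S$, with the inherited order. Let $\mathcal E_0$ be the event that $\mathcal R$ holds and $\mathcal A(Z)\in\mathcal S$. On this event $\mathcal A_s(Z)=\mathcal A(Z)$.

For $\Pi\in\mathcal S$ admitting (3), take the least valid $k$, and put $\eta=\sqrt{\log n/n_k}$ and $t=\lfloor1/\eta\rfloor$. For large $n$, $C$ is not among $D_1,\dots,D_k$. Given $\omega\in(0,1]$, let $U=D_{\lceil\omega k\rceil}$, and let $U'$ be the union of the other $k-1$ of these communities. All these objects depend only on $\Pi$ and $\omega$.

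*A narrow window.* On $\mathcal E_0$, the numbers $B(C,D)$ for communities $D\ne C$ are nonpositive and sum to $-B(C,C)\ge-s^2$. So for at least half of the values of $\omega$,
$$|B(C,U)|\le2s^2/k.\tag{4}$$

*A direction.* No $w\in C$ gains by moving to $D$, so $B(w,D)\le s$. Hence $B(u,D)\ge-2s^2=-o(\sqrt n)$. All degrees are $\Theta(n)$, so $u$ is adjacent to a constant fraction of each of $D_1,\dots,D_k$. By (3), it also has at least $\theta n/4$ non-neighbors in $U\cup U'$.

Write $\nu^i(X)=\operatorname{avg}_{z\in X}I^i_{uz}$. One of the two orderings $(X,Y)$ of $(U,U')$ therefore satisfies
$$\nu^1(X)\nu^0(Y)\ge\max\{c,\ \nu^0(X)\nu^1(Y)\}.\tag{5}$$
Fix $\omega$ and the ordering so that the part $\mathcal E$ of $\mathcal E_0$ satisfying (4) and (5) has $P(\mathcal E)\ge P(\mathcal E_0)/4$.

*The chain.* Take $a\in X$, $b$ in the community $D(a)$ of $a$, and $z\in Y$. A move deletes $ua,bz$ and adds $ab,zu$. It has weight
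$$w=\frac{I^1_{ua}I^0_{ab}I^1_{bz}I^0_{zu}}{|X||D(a)||Y|}.$$
The reverse move has the weight $\tilde w$ with all superscripts complemented. As before, $P(G)w(G)=P(G')\tilde w(G')$.

By Lemma 2, on $\mathcal E$ the total weights are
$$W=\nu^1(X)\nu^0(Y)+O(\eta),\qquad \tilde W=\nu^0(X)\nu^1(Y)+O(\eta).$$
For fixed $\Pi$, one flip changes these totals by $O(1/n_k)$, so $t$ moves change them by $O(\eta)$. By (5), each of the first $t$ steps $G\to G'$ from a start in $\mathcal E$ has $W(G)\ge c/2$ and $\tilde W(G')\le(1+O(\eta))W(G)$.

Start from $\mu_0=P|_{\mathcal E}$ and make $t$ moves, each chosen with probability $w/W$. Kill the chain if the output of $\mathcal A_s$ changes. By induction, the surviving measures satisfy
$$\mu_j\le(1+O(\eta))^jP=O(P)\qquad(j\le t).\tag{6}$$

*Little mass is killed.* Consider a move from a graph with $\mathcal A_s$-output $\Pi$ to a graph $G'$, using the node $z$. Deleting $ua,bz$ and adding $ab$ all favor $\Pi$. So $\Pi$ is the first best partition in $\mathcal S$ when edges are counted in $G'-uz$ and volumes in $G'$. In particular, $(G',z)$ determines $\Pi$.

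Adding $uz$ helps only partitions that join $u$ and $z$. If the move kills the chain, then $z$ lies in the community of $u$ in $\mathcal A_s(G')$, which leaves at most $s$ choices of $z$ for each $G'$. For each choice, (6) bounds the incoming mass over all steps by $O(t/n_k)P(G')=O(n^{-1/4})P(G')$. The total killed mass is $O(sn^{-1/4})=o(1)$.

*Little mass survives.* Let $\Omega_\Pi=\{G:\mathcal A_s(G)=\Pi\}$. Every move changes $B(C,U)$ by 1, always in the same direction. Put $h=\lfloor4s^2/k\rfloor+1$. By (4), the measures $\mu_0,\mu_h,\mu_{2h},\dots$ have disjoint supports in $\Omega_\Pi$. There are at least $t/h$ of them up to time $t$, each of mass at least $\mu_t(\Omega_\Pi)$ there. So (6) gives
$$\mu_t(\Omega_\Pi)=O(h/t)P(\Omega_\Pi).$$
By (3), $h/t=O(s^2\sqrt{\log n}/n^{3/8})+o(1)$. Summing over $\Pi$ proves the lemma. ∎

Take $s=c\,n^{3/16}/(\log n)^{1/4}$, with $c$ small in terms of $\beta$, $p$ and $|\Gamma|$. By (3) and Lemma 5, the optimum is $s$-coarse except with probability $(p-1/2)/2$. Theorem 2 now gives part 2. ∎

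## D Proof of Theorem 4

Write $V=T\cup R\cup\{u\}$ with $|T|=s$, and let $n'=n-1$. The clean graph is a clique on $T$ together with $j$ edges from $u$ to $T$. The victims are $u$ and one node of $T$. The estimates below are uniform in $j$.

**The expected structure:** On $T\cup R$, consider the matrix $\theta\mathbf 1\mathbf 1^\top+\rho\mathbf 1_T\mathbf 1_T^\top$. Its row sums are $\bar d_T=\theta n'+\rho s$ and $\bar d_R=\theta n'$, and its total is $2\bar m=\theta n'^2+\rho s^2$. Its modularity matrix $\bar B$ is symmetric and constant on blocks, with zero row sums. Hence
$$\bar B=\lambda\chi\chi^\top,\qquad \chi=\frac{\mathbf 1_T}{s}-\frac{\mathbf 1_R}{|R|},\qquad\lambda=\frac{\theta\rho s^2|R|^2}{2\bar m}=\Theta(s^2).$$

Let $\Delta=B-\bar B$ on $T\cup R$. With probability $1-o(1)$, for some $\ell=O(\sqrt{n\log n})$,
$$|\Delta(a,T)|,\ |\Delta(a,R)|\le\ell,\qquad|\Delta(X,Y)|\le\ell\sqrt{|X||Y|}\tag{7}$$
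for all nodes $a$ and sets $X,Y$ in $T\cup R$. For the adjacency part, this follows from Hoeffding's inequality and a union bound. The degree part is $O(\sqrt{\log n/n})$ in every entry, by concentration of the degrees.

**The optimum:** Remove $u$ from an unrestricted optimal partition. Let $C$ range over the resulting sets, and let $C_u$ be the one that contained $u$, possibly empty. Write $\chi(C)=\sum_{a\in C}\chi_a$. Then
$$2S=\lambda\sum_C\chi(C)^2+\sum_C\Delta(C,C)+2B(u,C_u)+B_{uu}.$$
The last three terms are $O(\ell n)=o(\lambda)$ for every partition, while $\{T,R\}$ gives first term $2\lambda$. So the values $\chi(C)$ are not all zero. Since they sum to zero, their maximum and minimum occur at distinct sets $C_+$ and $C_-$.

Let $X=(T\setminus C_+)\cup(R\setminus C_-)$ and $k=|X|$. The positive values $\chi(C)$ sum to at most 1, and the negative ones to at least $-1$. Thus
$$\sum_C\chi(C)^2\le\chi(C_+)-\chi(C_-)\le2-k/n.$$
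The sets $C_+,C_-$ differ from $T,R$ only within $X$, and all other sets lie in $X$. By (7), the second term of $2S$ is within $O(\ell k)$ of its value for $\{T,R\}$. Moreover,
$$B(u,C_u)\le\max\{B(u,T),B(u,R)\}+O(k),$$
where the maximum is positive because $B(u,T)+B(u,R)=-B_{uu}>0$.

Since $\ell=o(\lambda/n)$, optimality forces $k=0$. So the optimum, unrestricted or two-way, is $\{T,R\}$ with $u$ added to the side with the larger offer. This partition is $s$-coarse.

**The victim's choice:** Put $\alpha=(\operatorname{vol}T-\operatorname{vol}R)/2m$ and $\bar\alpha=(s\bar d_T-|R|\bar d_R)/2\bar m$. With probability $1-o(1)$, $\alpha-\bar\alpha=O(\sqrt{\log n}/n)$. Then $B(u,T)-B(u,R)=J+O(\sqrt{\log n})$, where
$$J=(1-\bar\alpha)\sum_{a\in T}Z_{ua}-(1+\bar\alpha)\sum_{a\in R}Z_{ua}.$$
Since $1+\bar\alpha=O(s/n)$, the variance of $J$ is $O(s)$. Its mean is
$$\frac{\theta\rho|R|}{\bar m}(n'j-s^2)=\Theta(1)\cdot(j-s^2/n').$$
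Choose integers $j$ nearest to $s^2/n'\pm K_2\sqrt s$. Both lie in $[0,s]$ for large $n$. If $K_2=K_2(\beta,p)$ is large, Chebyshev's inequality shows that these choices give the required graphs $x_1$ and $x_0$. ∎

## E Proof of Theorem 5

We build the clean graphs at random and fix them at the end. Put $\gamma=\rho/2$. A pair with *affinity* $a\in[-\gamma,\gamma]$ is a clean edge with probability $1/2+a/\rho$. It is then a noisy edge with probability $1/2+a$. Given the affinities, all pairs are independent.

### E.1 A Growth Process

The state consists of disjoint groups of at least two nodes, initially with at most $t_0$ nodes in total. *Helpers* arrive one at a time. An arriving helper $a$ draws its edges to all present nodes, and each group $Q$ offers $\sum_{b\in Q}(Z_{ab}-1/2)$.

If the best offer is at least 1, the helper joins a group making that offer. Otherwise it joins some group, or founds a new one with a fresh *partner* node. These choices may depend on anything drawn so far.

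**Lemma 6.** *For all $t_0$ and $\xi>0$, there are arbitrarily large $t$ and random nonnegative affinities among $t$ helpers, with all other affinities zero, that have the following property. For every initial state and choice rule, with probability at least $1-\xi$, one group ends with at least $3t/4$ of the helpers.*

*Proof.* The first $t_1\ge t_0$ helpers have affinity $\gamma$ to one another. The rest arrive in rounds. If a round starts with $t$ helpers, each receives a fresh uniform weight in $\{\gamma/2,\gamma\}$. Then $9t$ new helpers arrive. Their affinity to an old helper is its weight, and their affinity to one another is zero.

*Few groups form.* A helper arriving after $j$ others has expected total offer at least $\gamma j/20$. It can found a group only if all offers are at most $1/2$. Each group independently offers at least 1 with probability bounded below by an absolute constant. So with at least $\gamma j/20$ groups, founding has probability at most $e^{-cj}$. With fewer groups, founding requires a total offer of at most $\gamma j/40$, which has probability at most $e^{-cj^2/(t_0+j)}$.

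These bounds are summable. Hence, except with probability $\xi/3$, there are never more than $K_0=K_0(\beta,t_0,\xi)$ groups. This bound does not depend on $t_1$ or on the number of rounds.

*One group takes over.* Call a round *won* if it ends with one group holding at least three quarters of all helpers. During a round, the expected offer of a group is the total weight of its old helpers. Say that a group *leads* if this value is at least $40\sqrt t$ and exceeds that of every other group by $40\sqrt t$.

The variances of all offers sum to at most $(t_0+20t)/4\le6t$. By Chebyshev's inequality, each new helper joins a leading group with conditional probability at least $0.95$. A round with a leading group is therefore won with probability $1-e^{-ct}$.

After a won round, the winning group has weight at least $3\gamma t/8$, and every other group has weight at most $\gamma t/4$. So it leads, provided $t_1$ is large.

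In any state with at most $K_0$ groups, the group with most helpers has at least $t/K_0$ of them. By the central limit theorem, for large $t$ its weight exceeds its mean by $41\sqrt t$ with probability at least $c(\beta,K_0)>0$. Independently, with probability at least $1/2$, no other weight exceeds its mean by $\sqrt t$. On both events this group leads.

Choose the number of rounds large, and then $t_1$ large. With probability at least $1-\xi$, some round is won and so are all later ones. ∎

### E.2 The Graphs

Fix a small $\xi>0$. Apply Lemma 6 three times to obtain helper sets $H_1,H_2,H_3$. For $H_i$, take $t_0=2\sum_{j<i}|H_j|$, and take $|H_i|\ge t_0$ sufficiently large. Let $H$ be their union.

Add a set $D$ of partners, so large that with probability $1-\xi$ every helper has at least $|H|$ noisy neighbors in $D$ at affinity zero. Put $t_*=|H|+|D|$.

Split the other nodes into $V_1,V_2,V_3$, with sizes differing by at most one. Let $Y_i$ consist of $k$ nodes of $V_i$, where the constant $k$ is large in terms of $\beta,\xi,t_*$. Choose numbers $\tau_a\in(0,1)$ for helpers and $\tau_a\in(1,2)$ for partners, linearly independent over $\mathbb Q$. Set $\tau_a=0$ elsewhere.

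The graph $x$ has the following affinities.

| Pairs | Affinity |
|---|---|
| Within $H_i$ | As in Lemma 6 |
| Within $V_i$, and between $H_i$ and $Y_i$ | $\gamma$ |
| Between different $V_i$, and between $H_i$ and $Y_j$ for $j<i$ | $-\gamma/2$ |
| Between $a\in H\cup D$ and $\bigcup_i(V_i\setminus Y_i)$ | $-\tau_an^{-1/3}$ |
| All others | $0$ |

The graph $x'$ agrees with $x$, except that the $k^2$ pairs between $Y_1$ and $Y_2$ have affinity $\gamma$. Label the nodes in this order: $H_1,Y_1,H_2,Y_2,H_3,Y_3$, then the remaining nodes of $V_1,V_2,V_3$ in rotation, then $D$.

In both graphs, node $a$ has expected noisy degree $n/2-\tau_an^{2/3}+O(1)$. So with probability $1-o(1)$, uniformly in $a\ne b$,
$$B_{ab}=Z_{ab}-\tfrac12+(\tau_a+\tau_b)n^{-1/3}+o(n^{-1/3}).\tag{8}$$

### E.3 The Run

**Helpers:** By (8), an adjacent unused partner makes a better offer than any singleton outside $D$. Among sets $Q$ of bounded size, a helper $a$ compares $\sum_{b\in Q}(Z_{ab}-1/2)$ and breaks ties by $\sum_{b\in Q}(\tau_a+\tau_b)$. The latter sums are distinct for disjoint $Q$. This rule reads only the edges from $a$ to earlier helpers and to $D$, so it is an instance of the growth process.

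Define an ideal run on $H\cup D$ using this rule. After $H_i$, let $Q_i$ be the group holding at least three quarters of $H_i$. The *destination* of $V_i$ is $Q_i$, except that in $x'$ the destination of $V_2$ is $Q_1$. Once a group becomes a destination, remove it from the options of later helpers. By Lemma 6, all three groups exist with probability at least $1-3\xi$. There are three distinct destinations for $x$, and two for $x'$.

**The sets $Y_i$:** We show that the real run follows the ideal run and sends each $Y_i$ to its destination. The edges at $Y_i$ are independent of the ideal run.

Consider a node of $H_i\cup Y_i$ and an earlier destination, other than the node's own destination if it lies in $Y_i$. The sets $Y_j$ in that community contribute at most $-\gamma k/2$ to its offer in expectation. Its other nodes contribute at most $t_*$. So the offer is negative except with probability $e^{-ck}$. A union bound costs $O(ke^{-ck})$.

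In $x'$, a node of $Y_2$ likewise receives an offer of at least $\gamma k/2$ from $Q_1$, except with probability $e^{-ck}$. All its other offers are at most $t_*$.

In the remaining cases, let $t=|H_i|$, and suppose that the first $j$ nodes of $Y_i$ have joined $Q_i$. Up to the vanishing correction in (8), the next node expects an offer of at least $\gamma(3t/4+j)$ from $Q_i$. It expects at most $\gamma t/4$ from any other group that has not been removed, and singletons offer at most 1. The groups in question hold at most $3t+j$ nodes in total. By Hoeffding's inequality, the node joins $Q_i$ except with probability $O(te^{-c(t+j)})$. The sum over $j$ is below $\xi$ for large $t$.

**The remaining nodes:** Suppose that each $V_i$ has $j$ or $j+1$ visited nodes, where $j\ge k$, and that all are at their destinations. Consider the next node. The visited nodes of $V_1\cup V_2\cup V_3$ in its destination contribute at least $\gamma(j-1)/2$ to the expected sum of $Z_{ab}-1/2$. Those in any other destination contribute at most $-\gamma j/2$. These are sums over sets fixed in advance.

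Helpers and partners change any offer by at most $t_*$, the correction in (8) is $o(j)$, and singletons offer at most 1. So the node joins its destination except with probability $O(e^{-cj})$. The sum over $j\ge k$ is below $\xi$.

Apply the same estimate to the complete sets $V_i$. With probability $1-o(1)$, none of their nodes moves in a later sweep, wherever the other $t_*$ nodes go.

**Contraction:** Later levels only unite communities and never lower the score. With probability $1-o(1)$, $B(V_i,V_j)\le-cn^2$ for $i\ne j$. The placement of $H\cup D$ affects the score by only $O(n)$. So distinct destinations are never united.

The two failure probabilities, averaged over the random clean graphs, sum to $O(\xi)+o(1)$. For small $\xi$ and large $n$, some realization of $(x,x')$ makes this sum at most $1-p$. Taking $l=k^2$ proves the theorem. ∎
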